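\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cut}{cut}

\title{\bf Complexity Analysis of Data Augmentation without Imputation for Bayesian Robust Multivariate Linear Regression with Nearly Monotone Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian robust multivariate regression with missing responses can be carried out by data augmentation.
Leaving the missing entries unimputed never slows convergence, but the standard implementation then requires a monotone missing structure.
We ask what happens when monotonicity fails by a single entry, and find that the answer depends on whether that entry is missing or observed.
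If filling in a bounded number of entries restores monotonicity, the algorithm can be implemented exactly, at a cost polynomial in the size and condition number of the data.
If instead one observed entry must be discarded to restore monotonicity, even an approximate implementation is NP-hard, and so is maximizing the Gaussian likelihood.
We also show that every class of missing structures that is closed under elementary operations is either monotone or NP-hard.
Finally, we give an example in which the exact implementation has polynomial cost, while imputing one entry makes the Markov chain exponentially slow.
\end{abstract}

\section{Introduction}

A data augmentation algorithm trades an intractable posterior distribution for a pair of conditional distributions, and it is useful only if both can be sampled.
We study when this is possible in multivariate linear regression with scale mixture of normal errors and an incomplete response matrix.

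\citet{liu96} proposed two samplers for this model.
The first, called DA, alternates between latent weights and parameters.
The second, called DAI, also imputes some responses in each iteration.
\citet{lqj} analyzed both and proved that DA converges at least as fast as DAI.
However, Liu's parameter update, the P step, relies on the missing structure being monotone.
\citet{lqj} accordingly take it as given that DAI must be used in all other cases.
This leaves a natural question.
Is the faster algorithm really out of reach when the structure fails to be monotone by just one entry?

There are two ways to be close to a monotone structure, and both appear in \citet{lqj}.
They fill in entries to run DAI, and they discard entries to establish posterior propriety.
We call entries of the first kind \emph{holes} and entries of the second kind \emph{stray}.

When there is a single stray entry, we show that the P step is NP-hard.
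This holds for an intercept-only model with the Jeffreys prior, integer data of polynomial size, and at least a third of the rows complete.
Appending one number to a monotone Gaussian data set can thus turn a problem with a closed-form maximum likelihood estimator and an exact posterior sampler into one where neither can be approximated efficiently, unless $\mathrm{RP}=\mathrm{NP}$.

When there are boundedly many holes, we give an exact P step of polynomial cost.
It can be exponentially faster than DAI.

We also classify the families of missing structures that are closed under permuting, deleting and duplicating rows and columns, and under appending complete rows.
Such a family is hard as soon as it has one non-monotone member.
Hardness already occurs with three row patterns, and it extends to simulating a single DA iteration under $t$ errors.

The factorization of the monotone likelihood goes back to \citet{anderson}.
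\citet{ap} recover it for other structures by imposing conditional independence restrictions on the covariance matrix.
For the unrestricted bivariate model of \citet{wilks}, \citet{murray} exhibited a bimodal likelihood, and \citet{hs} showed that the likelihood equations have nine complex solutions.
These results concern the form of the likelihood and not the cost of computing with it.
Hardness is known for low-rank approximation with missing entries \citep{gg} and, through Max-Cut, for learning a Gaussian from coarsened observations \citep{fkkt}.
\citet{vphk} study computational limits when part of the data is missing not at random.
We know of no earlier result on how close to monotone a hard structure can be.

Our main device is to build likelihoods with $2^q$ equally high modes, indexed by sign vectors, and to perturb them so that the highest modes are the maximum cuts of a graph.
Murray's example is the prototype of the two-mode building block.
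We pass from optimization to sampling by increasing the sample size, as in \citet{td}.
Our use of a second-order perturbation to create pairwise interactions is modeled on \citet{kkr}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:alg} recalls the algorithms.
Section~\ref{sec:main} contains the results, and Section~\ref{sec:con} discusses their limits.
The longer proofs are in the appendices.

\section{The Regression Model with Missing Responses}\label{sec:model}

For $i=1,\dots,n$, let $x_i\in\mathbb R^p$ be known, and suppose that, independently,
\[
Y_i\mid W,\beta,\Sigma\sim \mathrm N_d(\beta^\top x_i,\;\Sigma/W_i),\qquad W_i\sim P_{\rm mix}.
\]
The errors are Gaussian if $P_{\rm mix}$ is the point mass at $1$.
They are $t$ with $\nu_0$ degrees of freedom if $P_{\rm mix}$ is $\mathrm{Gamma}(\nu_0/2,\nu_0/2)$.
We use the independence Jeffreys prior $|\Sigma|^{-(d+1)/2}$ and write $\Lambda=\Sigma^{-1}$.

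A missing structure is a matrix $k\in\{0,1\}^{n\times d}$ whose ones mark the observed responses.
The missing data mechanism is assumed to be ignorable.
Put $O_i=\{j:k_{ij}=1\}$ and $d_i=|O_i|$, and let $\Sigma_{O_i}$ be the corresponding principal submatrix of $\Sigma$.
Given $W=w$, the likelihood is
\[
\mathcal L_w(\beta,\Sigma)=\prod_{i=1}^n|\Sigma_{O_i}|^{-1/2}e^{-w_ir_i/2},\qquad
r_i=(y_i-\beta^\top x_i)_{O_i}^\top\,\Sigma_{O_i}^{-1}\,(y_i-\beta^\top x_i)_{O_i}.
\]
Let $Q_w$ be the distribution with density proportional to $|\Sigma|^{-(d+1)/2}\mathcal L_w$.
With unit weights, $\mathcal L_1$ and $Q_1$ are the likelihood and the posterior of the Gaussian model.

Let $\lambda_0$ be the smallest eigenvalue of $\sum_{i:d_i=d}w_i(x_i^\top,y_i^\top)^\top(x_i^\top,y_i^\top)$, and define the condition number
\[
\kappa=\lambda_0^{-1}\sum_{i=1}^n w_i\big(\|x_i\|^2+\|y_{i,O_i}\|^2\big).
\]
We work under the following condition:
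\begin{equation}\label{R}\tag{R}
\text{at least $n/3$ rows are complete,}\qquad n\ge 12(d+p),\qquad \lambda_0>0.
\end{equation}
Then $Q_w$ is proper.
Indeed, the complete rows alone give a proper posterior under which $\Lambda$ is Wishart, and every other row contributes a factor of at most $(1+\tr\Lambda)^{d/2}$.

\begin{definition}
A data set is \emph{tame} if $p=1$, every $x_i$ equals $1$, the observed responses are integers in $[-n,n]$, and Condition~\eqref{R} holds at unit weights with $\kappa\le n^2$.
\end{definition}

All our hard instances are tame.
Their difficulty therefore does not come from impropriety, near collinearity, or exponentially large numbers.

\section{The Two Algorithms}\label{sec:alg}

\subsection{Holes and stray entries}

A structure $k$ is \emph{monotone} if the sets $O_1,\dots,O_n$ are totally ordered by inclusion.
Up to permutations of rows and columns, this is the definition of \citet{lqj}.
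A \emph{monotone completion} of $k$ is a monotone $k'$ with $k'\ge k$ entrywise, and its \emph{holes} are the positions where $k'>k$.
We say that $k$ has a \emph{single stray entry} if it becomes monotone when one observed entry is discarded.
The two notions are very different when $d$ is large, since accommodating one stray entry may require many holes to be filled.

\subsection{The DA and DAI algorithms}

From the state $(\beta,\Sigma)$, the DA algorithm proceeds as follows.
\begin{enumerate}
\item \textbf{I step.} Independently draw each $w_i$ from the law proportional to $w^{d_i/2}e^{-wr_i/2}P_{\rm mix}(dw)$.
\item \textbf{P step.} Draw the new state from $Q_w$.
\end{enumerate}
If $k$ is monotone, the P step reduces to $d$ independent regressions, as recalled in Appendix~\ref{app:mono}.

The DAI algorithm fixes a monotone completion.
After the I step, it draws the responses in the holes from their normal conditional distribution given the \emph{current} state.
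It then performs the P step for the completed data.
Its $L^2$ convergence rate is the squared maximal correlation, under the posterior, between $(\beta,\Sigma)$ and the augmented variables \citep{lwk}.

\section{Complexity Analysis}\label{sec:main}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.
Our lower bounds apply to a very weak notion of sampling.

\begin{definition}
Suppose that each data set in a family determines a target distribution for $\Sigma$.
A \emph{weak sampler} is a randomized algorithm that takes a data set and $\delta>0$, runs in time polynomial in the input length and $1/\delta$, and returns a rational matrix $\tilde\Sigma$.
It must be possible to couple $\tilde\Sigma$ with a draw $\Sigma$ from the target so that $\Pr(\|\tilde\Sigma-\Sigma\|\le\delta)\ge1/2$.
\end{definition}

We call a sampling task \emph{NP-hard} if a weak sampler for it would imply $\mathrm{RP}=\mathrm{NP}$.
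Hardness of the P step refers to the target $Q_1$.
We call \emph{likelihood maximization NP-hard} if, for each fixed $c>0$, it is NP-hard to find $(\beta,\Sigma)$ with
$\log\mathcal L_1(\beta,\Sigma)\ge\sup\log\mathcal L_1-n^{1-c}$.

For exact samplers, such as Liu's, \emph{cost} is the number of arithmetic operations, comparisons, elementary function evaluations, and uniform, normal or chi-square draws.
Our reductions apply in this model too.
An exact P step of polynomial cost for our hard instances would solve Max-Cut at polynomial cost.

For a graph on $\{1,\dots,q\}$ and $s\in\{-1,1\}^q$, let $\cut(s)$ count the edges $\{i,j\}$ with $s_i\ne s_j$.
Let $\mu=\max_s\cut(s)$, and call $s$ a maximum cut if $\cut(s)=\mu$.
Deciding whether $\mu$ reaches a given value is NP-complete \citep{gjs}.
We always assume that $\mu\ge1$ and that $q$ is sufficiently large.

\begin{definition}
An intercept-only data set, with weights $w$ and $q$ designated entries of $\Lambda$, \emph{encodes} the graph if the following hold.
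\begin{enumerate}
\item[(E1)] The centered weighted cross-product matrix of the complete rows dominates $I$.
\item[(E2)] With $Q_w$-probability at least $0.9$, the designated entries have absolute value at least $1/4$ and their signs form a maximum cut.
\item[(E3)] Their signs form a maximum cut whenever $\log\mathcal L_w\ge\sup\log\mathcal L_w-nq^{-22}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:red}
Consider a family of data sets.
Suppose that, given a graph and an even $N\ge q^{100}$, one can construct in time polynomial in $N$ a member with $N\le n\le4N$ that encodes the graph at unit weights.
Then the P step and likelihood maximization are NP-hard on this family.
\end{lemma}

\begin{proof}
The prior is invariant under rescaling of $\Sigma$.
Conditioning on $\beta$ and $\Sigma/|\Sigma|^{1/d}$ therefore shows that $\sum_iw_ir_i$ is chi-square with $\sum_id_i$ degrees of freedom under $Q_w$.
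By (E1), $\tr\Lambda\le\sum_iw_ir_i$.
Hence $\|\Lambda\|\le20nd$ with probability at least $0.95$.

Take $N=2q^{100}$ and run a weak sampler with $\delta=(100nd)^{-2}$.
If $\|\Lambda\|\le20nd$ and $\|\tilde\Sigma-\Sigma\|\le\delta$, then
$\|\tilde\Sigma^{-1}-\Lambda\|\le2\|\Lambda\|^2\delta<1/4$.
By (E2), the designated entries of $\tilde\Sigma^{-1}$ yield a maximum cut with probability at least $0.35$.
The value of a cut can be checked, so Max-Cut is in RP.

For likelihood maximization, take $N$ polynomial in $q$ with $N^c\ge q^{22}$, and use (E3).
\end{proof}

\subsection{Hardness with a single stray entry}

\begin{theorem}\label{thm:stray}
The P step and likelihood maximization are NP-hard on tame data sets with a single stray entry.
This remains true if all other observed responses lie in $\{-1,0,1\}$.
\end{theorem}

\begin{remark}
For Gaussian errors, $Q_1$ is the posterior itself.
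The theorem therefore applies to every method of posterior simulation, whether or not it imputes.
\end{remark}

Theorem~\ref{thm:stray} is proved in Appendix~\ref{app:stray}.
The stray entry is a large value of the least often observed variable, in a row where nothing else is observed.
The posterior explains it by moving each unobserved entry of that row away from zero, in either direction.
The complete rows make some combinations of directions slightly more likely than others, and the most likely combinations are the maximum cuts.

\subsection{A dichotomy for classes of missing structures}

The structures in the proof of Theorem~\ref{thm:stray} have many distinct row patterns.
One may hope that some simple type of non-monotone structure is always tractable.
Call a class of structures \emph{closed} if it is preserved by permuting, deleting or duplicating rows or columns, and by appending complete rows.
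The monotone structures form a closed class.

\begin{theorem}\label{thm:dich}
Let $\mathcal K$ be a closed class.
If every member is monotone, then under Condition~\eqref{R} the P step has an exact implementation of polynomial cost.
Otherwise, each of the following is NP-hard on tame data sets with structure in $\mathcal K$:
\begin{enumerate}
\item the P step;
\item likelihood maximization;
\item simulating one iteration of the DA algorithm from a given state, for $t$ errors with any fixed rational $\nu_0>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof, in Appendix~\ref{app:dich}, uses two blocks of variables.
Half of the rows are complete, and each remaining row observes exactly one block.
Part 3 shows that hardness persists when the weights are generated by the I step.
\end{remark}

\subsection{An exact P step with few holes}

\begin{theorem}\label{thm:holes}
Suppose that Condition~\eqref{R} holds and that we are given a monotone completion with $h$ holes, where $1\le h\le n/8$.
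Then an exact draw from $Q_w$ can be produced at expected cost $(n\kappa)^{O(h^2)}$.
\end{theorem}

The predictors and weights are arbitrary here, and the exponent depends on neither $d$ nor $p$.
The sampler is described in Appendix~\ref{app:holes}.
It draws the entries in the holes with $(\beta,\Sigma)$ integrated out, so it does not use the current parameter values.
The resulting Markov chain is therefore exactly the DA chain, and the convergence results of \citet{lqj} for that chain apply to it.

\subsection{Comparison with the DAI algorithm}

With Gaussian errors, the DA chain produces independent draws.
The next result shows how much can be lost by imputing a single entry.

\begin{proposition}
There are $c>0$ and bivariate Gaussian data sets, with $n\to\infty$, $\kappa\le109$ and one hole, that satisfy Condition~\eqref{R} and for which the DAI chain has $L^2$ convergence rate $1-O(e^{-cn})$.
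\end{proposition}

\begin{proof}
Let $N$ be a large even square.
Take $N$ complete rows, divided equally among $(\pm1,\pm1)$.
Add $N$ rows that observe only the first entry, divided equally between $\pm2$.
Add one row that observes only the second entry, equal to $10\sqrt N$, and denote its first entry by $\sqrt Nz$.

By \eqref{eq:f} and \eqref{eq:one} below, the posterior density of $z$ is proportional, up to a factor bounded away from $0$ and $\infty$, to
\[
\frac{H(z)^{(N-1)/2}}{\{(5+z^2)(101+z^2)\}^{1/2}},\qquad H(z)=\frac{1+z^2}{(5+z^2)^2(101+z^2)}.
\]
Now $H(\sqrt3)=1/1664$, whereas $H\le1/2000$ unless $1/2\le|z|\le10$.
So $1/2\le|z|\le10$ outside an event of exponentially small probability.

For such $z$, the least squares slope of the second variable on the first is $\hat b=10z/(1+1/N+z^2)$, and $|\hat b|\ge1/2$.
By \eqref{eq:post} and \eqref{eq:one}, the population slope $b$ is such that $(b-\hat b)^2$ is stochastically at most $101\chi^2_1/\chi^2_N$.
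Hence $b$ and $z$ have different signs with exponentially small probability.
Negating the first variable leaves the data unchanged, so both signs have mean zero.
Their squared correlation is therefore $1-O(e^{-cn})$, and it is a lower bound on the convergence rate.
\end{proof}

\section{Conclusion}\label{sec:con}

Whether the DA algorithm can be implemented near a monotone structure depends on the direction of the departure.
Boundedly many holes can be handled exactly, one stray entry is already NP-hard, and no closed class with a non-monotone member escapes hardness.

The lower bounds concern the worst case.
They need $d$ to grow and $n$ to be a large power of $d$, and the stray entry is a gross outlier.
They say nothing about typical samples from the model.
The sampler of Theorem~\ref{thm:holes} establishes polynomial cost but has not been tuned for practical use.
Theorem~\ref{thm:stray} is evidence that its cost cannot be made polynomial in $h$, but we do not know the optimal exponent.

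\vspace{1cm}
\noindent{\bf\LARGE Appendix}
\appendix

\section{Details of the monotone P step}\label{app:mono}

Multiply row $i$ of the data by $\sqrt{w_i}$, so that the weights become $1$.
For a monotone structure, order the columns so that each row observes an initial segment.
(This reverses the order used by \citet{lqj}.)

Let $b_j\in\mathbb R^{p+j-1}$ and $\sigma_j^2$ be the coefficients and error variance in the regression of variable $j$ on $x$ and variables $1,\dots,j-1$.
Let $N_j$ be the number of rows that observe column $j$.
Over these rows, let $G_j$ be the Gram matrix of the regressors, and let $G_j^+$ be the Gram matrix with column $j$ appended.
Let $\hat b_j$ be the least squares estimate and $R_j=|G_j^+|/|G_j|$ the residual sum of squares.
The likelihood is
\begin{equation}\label{eq:lik}
\prod_{j=1}^d\sigma_j^{-N_j}\exp\Big(-\frac{R_j+D_j}{2\sigma_j^2}\Big),\qquad D_j=(b_j-\hat b_j)^\top G_j(b_j-\hat b_j).
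\end{equation}
The change of parameters has Jacobian $\prod_j(\sigma_j^2)^{d-j}$, and $|\Sigma|=\prod_j\sigma_j^2$.
So the $d$ regressions are independent under $Q_w$, with
\begin{equation}\label{eq:post}
\sigma_j^2\sim R_j/\chi^2_{\nu_j},\qquad b_j\mid\sigma_j^2\sim\mathrm N(\hat b_j,\sigma_j^2G_j^{-1}),\qquad \nu_j=N_j-d+j-p.
\end{equation}
This is the sampler of \citet{liu96} in regression form.

For a general structure, apply these formulas to a monotone completion whose holes contain the values $z$.
Integrating out the parameters shows that, given the weights and the observed data, $z$ has density proportional to
\begin{equation}\label{eq:f}
f(z)=\prod_{j=1}^d|G_j(z)|^{-1/2}R_j(z)^{-\nu_j/2}.
\end{equation}

We will need one special case.
Consider the intercept-only model with unit weights, and single out one complete row $y$.
Suppose that the other $M_j=N_j-1$ rows observing column $j$, restricted to columns $1,\dots,j$, sum to zero and have cross-product matrix $\diag(T_j,a_j)$, where $a_j$ is a scalar.
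Put $U_j=1+1/M_j+y_{<j}^\top T_j^{-1}y_{<j}$.
Then $G_j\succeq\diag(M_j,T_j)$, and the rank-one update formulas give
\begin{equation}\label{eq:one}
|G_j|=M_j|T_j|U_j,\qquad R_j=a_j+\frac{y_j^2}{U_j},\qquad \text{slopes of }\hat b_j=\frac{y_jT_j^{-1}y_{<j}}{U_j}.
\end{equation}

\section{Proof of Theorem~\ref{thm:stray}}\label{app:stray}

We verify the hypothesis of Lemma~\ref{lem:red}.
Here and in Appendix~\ref{app:dich}, asymptotic notation refers to $q\to\infty$, uniformly in the graph and in $N\ge q^{100}$.

\paragraph{The data.}
Let $L$ be the Laplacian of the graph, so that $0\preceq L\preceq qI$ and $s^\top Ls=4\cut(s)$.
Let $e_j$ denote the coordinate vectors.
Set $d=q+1$ and
\[
\theta=q^{-2},\qquad\epsilon=q^{-15},\qquad a=2/\epsilon,\qquad\tau=q^{18}/\sqrt a,\qquad\gamma=\epsilon\theta^2=q^{-19}.
\]
The rows are as follows.
\begin{enumerate}
\item[(i)] There are $N$ complete rows.
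They consist of the pair $\pm(e_i+e_j)$ for each edge, $a/2-2\deg(j)$ pairs $\pm e_j$ for each $j\le q$, $a/2$ pairs $\pm e_d$, and zero rows.
\item[(ii)] There are $N$ rows that observe columns $1,\dots,q$.
They consist of the pair $\pm(e_i-e_j)$ for each edge, and zero rows.
\item[(iii)] For each $j\le q$, there are $(1+\theta^2)a/2$ pairs $\pm e_j$ that observe columns $1,\dots,j$.
\item[(iv)] One row observes only column $d$, with value $q^{18}$.
\end{enumerate}
The entry in (iv) is the only stray entry.
The complete rows sum to zero and have cross-product matrix $a\diag(I-\epsilon L,1)\succeq(a/2)I$.
Since $2N\le n\le3N$, the data are tame and (E1) holds.
We designate the entries $\Lambda_{1d},\dots,\Lambda_{qd}$.

\paragraph{The law of the completed row.}
Complete row (iv) to $\sqrt a\,(z_1,\dots,z_q,\tau)$.
The rows in (ii) have cross-product matrix $2L=a\epsilon L$.
Hence \eqref{eq:one} applies with
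\[
T_j=aI,\quad a_j=a(2+\theta^2)\quad(j\le q),\qquad T_d=a(I-\epsilon L),\quad a_d=a.
\]
Moreover, $M_d=\nu_d=N$, and for $j\le q$ both $M_j$ and $\nu_j$ lie in $[2N+2,\,2N+4q^{16}]$.
Define
\[
v_j=1+z_1^2+\dots+z_j^2,\qquad u_j=z_j/\sqrt{v_{j-1}},\qquad V=1+z^\top(I-\epsilon L)^{-1}z.
\]
The map $z\mapsto u$ is a bijection of $\mathbb R^q$, with $v_q=\prod_j(1+u_j^2)$ and $dz=\prod_j\sqrt{v_{j-1}}\,du$.
Up to factors $1+O(1/N)$,
\begin{equation}\label{eq:GR}
|G_j|\propto v_{j-1},\quad R_j=a(2+\theta^2+u_j^2)\quad(j\le q),\qquad |G_d|\propto V,\quad R_d=a(1+\tau^2/V).
\end{equation}
Let
\begin{equation}\label{eq:H}
\begin{aligned}
H(u)&=\frac{V}{1+V/\tau^2}\prod_{j=1}^q\frac{4(1+\theta^2)}{(2+\theta^2+u_j^2)^2}\\
&=\frac V{v_q}\cdot\frac1{1+V/\tau^2}\cdot\prod_{j=1}^q\bigg\{1-\Big(\frac{u_j^2-\theta^2}{2+\theta^2+u_j^2}\Big)^2\bigg\}.
\end{aligned}
\end{equation}
By \eqref{eq:f} and \eqref{eq:GR}, the density of $u$ is proportional to $H^{(N-1)/2}g$, where
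\[
g(u)=e^{O(q)}(1+V/\tau^2)^{-1/2}\prod_{j=1}^q(2+\theta^2+u_j^2)^{-(\nu_j-2N+2)/2}.
\]
Thus $\int g\le e^{O(q)}$, and $g\ge e^{-O(q^{17})}$ on $[-1,1]^q$.

Let $\mathcal U=\{u:H(u)\ge1+\gamma(4\mu-2)\}$.
By part (a) of Lemma~\ref{lem:H} below, $H\ge1+\gamma(4\mu-1)$ on a cube of side $2q^{-11}$ inside $[-1,1]^q$.
The ratio of these two thresholds is at least $e^{\gamma/2}$.
Therefore
\[
\Pr(u\notin\mathcal U)\le\exp\{O(q^{17})-(N-1)\gamma/4\}=o(1).
\]

\paragraph{Verification of (E2).}
Let $u\in\mathcal U$.
By Lemma~\ref{lem:H}(b), $z_j=\theta s_j(1+o(1))$ for a maximum cut $s$.
So $V=1+o(1)$ and $\|(I-\epsilon L)^{-1}z-z\|=o(\theta)$.
By \eqref{eq:one}, $R_d=a\tau^2(1+o(1))$, and the $j$th slope of $\hat b_d$ is $\tau\theta s_j(1+o(1))$.
Since $G_d\succeq(a/2)I$, the bound $D_d\le q^{-5}R_d$ forces $\|b_d-\hat b_d\|=o(\tau\theta)$.
The $j$th slope of $b_d$ equals $-\sigma_d^2\Lambda_{jd}$.
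Consequently,
\begin{equation}\label{eq:dec}
u\in\mathcal U\ \text{ and }\ D_d\le q^{-5}R_d\quad\Longrightarrow\quad -s_j\sigma_d^2\Lambda_{jd}\ge\tau\theta/2\ge1\ \text{ for all }j\le q.
\end{equation}
Given $u$, \eqref{eq:post} shows that $D_d/R_d$ is distributed as $\chi^2_{q+1}/\chi^2_N$, and $\sigma_d^2$ as $R_d/\chi^2_N$.
For $u\in\mathcal U$, we therefore have $D_d\le q^{-5}R_d$ and $\sigma_d^2\le1$ with probability $1-o(1)$.
Since $-s$ is also a maximum cut, (E2) follows.

\paragraph{Verification of (E3).}
Let $\mathcal L^*(\beta,\Sigma,z)$ be the completed likelihood \eqref{eq:lik} multiplied by $\sigma_1\cdots\sigma_q$.
Minimizing the Mahalanobis distance of the completed row over $z$ gives that of its observed part.
Hence
\begin{equation}\label{eq:prof}
\mathcal L_1=(\sigma_d^2/\Sigma_{dd})^{1/2}\max_z\mathcal L^*\le\max_z\mathcal L^*.
\end{equation}
In $\mathcal L^*$, the power of $\sigma_j^{-1}$ is $M_j$ for $j\le q$ and $N+1$ for $j=d$.
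By \eqref{eq:GR}, its maximum over all parameters except $b_d$ is a constant multiple of
\begin{equation}\label{eq:prof2}
\Big\{\frac{H(u)}{1+D_d/R_d}\Big\}^{(N+1)/2}g^*(u),\qquad g^*(u)=e^{O(q)}\prod_{j=1}^q(2+\theta^2+u_j^2)^{-(M_j-2N-2)/2}.
\end{equation}
Here $g^*\le e^{O(q)}$ everywhere, and $g^*\ge e^{-O(q^{17})}$ on $[-1,1]^q$.

To bound $\sup\mathcal L_1$ from below, take $u=\theta s$ for a maximum cut $s$, together with the parameters that maximize $\mathcal L^*$ there.
These satisfy $\sigma_j^2=R_j/M_j\le\sigma_d^2$ for $j\le q$, and by \eqref{eq:one} all their slopes are at most $\tau$ in absolute value.
Induction on $j$ gives $\Sigma_{jj}^{1/2}\le\sigma_d(1+\tau)^{j}$.
So the prefactor in \eqref{eq:prof} is at least $e^{-O(q\log q)}$ at this point.

Now suppose that $\log\mathcal L_1(\beta,\Sigma)\ge\sup\log\mathcal L_1-nq^{-22}$, and let $z$ attain the maximum in \eqref{eq:prof}.
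Comparing with the point just constructed, and using \eqref{eq:prof2} and Lemma~\ref{lem:H}(a), we obtain
\[
\frac{H(u)}{1+D_d/R_d}\ge\{1+\gamma(4\mu-1)\}e^{-O(q^{-22})}\ge1+\gamma(4\mu-2).
\]
Thus $u\in\mathcal U$ and $D_d/R_d\le H(u)-1\le2\epsilon q$.
Now \eqref{eq:dec} gives (E3). \qed

\begin{lemma}\label{lem:H}
The function in \eqref{eq:H} satisfies $H\le1+2\epsilon q$.
Moreover:
\begin{enumerate}
\item[(a)] If $s$ is a maximum cut and $\|u-\theta s\|_\infty\le q^{-11}$, then $H(u)\ge1+\gamma(4\mu-1)$.
\item[(b)] If $H(u)\ge1+\gamma(4\mu-2)$, then there is a maximum cut $s$ such that $z_j=\theta s_j\{1+O(q^{-3})\}$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $V-v_q=\epsilon z^\top Lz\{1+O(\epsilon q)\}$, so $H\le V/v_q\le1+2\epsilon q$.

Suppose that $u_j=\theta s_j\{1+O(q^{-3})\}$ for some sign vector $s$ and all $j$.
Then every $v_j$ is $1+O(q^{-3})$, and $z_j=\theta s_j\{1+O(q^{-3})\}$.
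Summing $(z_i-z_j)^2$ over fewer than $q^2$ edges gives
\begin{equation}\label{eq:cut}
V/v_q=1+\gamma\{4\cut(s)+O(1/q)\}.
\end{equation}
In case (a), \eqref{eq:cut} applies.
The remaining factors in the second line of \eqref{eq:H} have product $1-O(q^{-21})=1-o(\gamma)$, which proves (a).

In case (b), $H(u)\ge1$.
So each factor in braces in \eqref{eq:H} is at least $1/(1+2\epsilon q)$.
This gives $u_j^2=\theta^2+O(q^{-7})=\theta^2\{1+O(q^{-3})\}$.
Hence \eqref{eq:cut} applies with $s_j=\operatorname{sign}u_j$.
Since $V/v_q\ge H(u)$, we get $4\cut(s)\ge4\mu-2-o(1)$, and so $\cut(s)=\mu$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dich}}\label{app:dich}

The monotone case is \eqref{eq:post}.
A non-monotone structure has two rows and two columns that form an identity matrix, up to permutation.
By closure, $\mathcal K$ then contains the following structure with $d=2q$.
Group $0$ consists of $2N$ complete rows.
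Groups $1$ and $2$ have $N$ rows each, and they observe the first and the last $q$ columns, respectively.

Let $\Sigma_1,\Sigma_2$ and $\Lambda_1,\Lambda_2$ be the diagonal blocks of $\Sigma$ and $\Lambda$.
Let $C$ be the upper right block of $\Lambda$, and designate its diagonal entries.
In this appendix, $\epsilon=q^{-10}$.
Put
\[
\rho_j=\Big(\frac14+\frac j{4q}\Big)^{1/2},\qquad\omega_j=1-\rho_j^2,\qquad
\Delta_{ij}=\frac{12\,\omega_i\omega_j\rho_i\rho_j}{(\rho_i^2-\rho_j^2)^2}\ge1\quad(i\ne j),
\]
and $\Omega=\diag(\omega_1,\dots,\omega_q)$.
Let $E$ be the symmetric matrix with $E_{ij}=\epsilon\Delta_{ij}^{-1/2}$ on edges and zeros elsewhere.
Define
\[
S_0^*=\begin{pmatrix}I&E\\E&I\end{pmatrix},\qquad S_1^*=S_2^*=2\Omega^{-1}.
\]
For group $g$, let $m_g$ be the total weight, $\bar y_g$ the weighted mean, and $NS_g$ the centered weighted cross-product matrix.
Lemma~\ref{lem:enc} below shows that the graph is encoded whenever
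\begin{equation}\label{eq:mom}
N/2\le m_g\le q^2N,\qquad\|\bar y_g\|\le\epsilon^3,\qquad\|S_g-S_g^*\|_F\le\epsilon^3\qquad(g=0,1,2).
\end{equation}

Each $S_g^*$ is diagonally dominant with nonnegative entries.
It can therefore be written as $\sum_v\alpha_vvv^\top$, where $v$ ranges over $0$--$1$ vectors with one or two nonzero entries, $\alpha_v\ge0$, and $\sum_v\alpha_v\le4q$.
Put the pair of rows $\pm qv$ in group $g$ with a multiplicity within $1$ of $N\alpha_v/(2q^2)$.
This uses at most $4N/q+O(q^2)$ rows, and we let the remaining rows be zero.
The data are tame, and \eqref{eq:mom} holds at unit weights.
Parts 1 and 2 follow from Lemma~\ref{lem:red}.

For part 3, start at $(\beta,\Sigma)=(0,q^2I)$, and let constants depend on $\nu_0$.
The I step gives a row $\pm qv$, where possibly $v=0$, an independent gamma weight.
Its mean is
\[
(\nu_0+d_i)/(\nu_0+\|v\|^2)\in[1,O(q)],
\]
and its variance is $O(q)$.
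Divide each multiplicity above by this mean before rounding.
The data remain tame.
Within a group, each of the $O(q^2)$ sums $\sum_iw_i$, $\sum_iw_iy_{ij}$ and $\sum_iw_iy_{ij}y_{il}$ has variance $O(Nq^5)$.
By Chebyshev's inequality, with probability $1-o(1)$ all of them are within $Nq^{-40}$ of their means, and then \eqref{eq:mom} holds.
The proof of Lemma~\ref{lem:red} now turns a weak sampler for the next state into an algorithm that finds a maximum cut with probability at least $0.35-o(1)$. \qed

\begin{lemma}\label{lem:enc}
If \eqref{eq:mom} holds, then the weighted data encode the graph.
\end{lemma}

\begin{proof}
Condition (E1) is immediate.
Write $-(2/N)\log\mathcal L_w=c_0+\Phi(\Lambda)+D(\beta,\Lambda)$, where $c_0=6q-4\log|\Omega|$ and
\begin{equation}\label{eq:Phi}
\Phi=-2\log|\Lambda|+\tr(S_0\Lambda)+\sum_{g=1}^2\big\{\log|\Sigma_g|+\tr(S_g\Sigma_g^{-1})\big\}-c_0.
\end{equation}
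The term $D\ge0$ is the sum over groups of $m_g/N$ times the squared Mahalanobis distance from $\bar y_g$ to its model mean.

For a positive definite $q\times q$ matrix $X$, let $\ell(X)=\tr X-\log|X|-q\ge0$.
We have $|\Sigma|=|\Sigma_1|/|\Lambda_2|=|\Sigma_2|/|\Lambda_1|$ and
\begin{equation}\label{eq:schur}
\Sigma_1^{-1}=\Lambda_1-C\Lambda_2^{-1}C^\top,\qquad\Sigma_2^{-1}=\Lambda_2-C^\top\Lambda_1^{-1}C.
\end{equation}
Together with \eqref{eq:mom}, these identities give
\begin{equation}\label{eq:F}
\Phi=F+2\tr(EC)+O(\epsilon^3\tr\Lambda),\qquad F=\sum_{g=1}^2\big\{\ell(\Lambda_g)+2\ell(\Omega^{-1/2}\Sigma_g^{-1}\Omega^{-1/2})\big\}.
\end{equation}
For a sign vector $s$, let $\Lambda^s$ have identity diagonal blocks and off-diagonal block $C_s=\diag(c_1,\dots,c_q)$, where $c_j=s_j\rho_j$.
Then $F(\Lambda^s)=0$, and the eigenvalues of $\Lambda^s$ lie in $[1/4,7/4]$.

\emph{Step 1: if $F(\Lambda)$ is below a small absolute constant, then $\|\Lambda-\Lambda^s\|_F=O(q\sqrt F)$ for some $s$.}
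Each argument of $\ell$ in \eqref{eq:F} is within $O(\sqrt F)$ of $I$ in Frobenius norm.
Positive definiteness of $\Lambda$ gives $\|C\|\le2$.
Let $P=I-\Omega$.
By \eqref{eq:schur}, both $CC^\top-P$ and $C^\top C-P$ have Frobenius norm $O(\sqrt F)$.
The same is then true of
\[
CP-PC=C(P-C^\top C)+(CC^\top-P)C.
\]
The diagonal entries of $P$ are at least $1/(4q)$ apart.
So the off-diagonal part of $C$ has Frobenius norm $O(q\sqrt F)$.
For the diagonal, use
\[
\big||C_{jj}|-\rho_j\big|\le2|C_{jj}^2-\rho_j^2|\le2|(CC^\top-P)_{jj}|+4\Big(\sum_{l\ne j}C_{jl}^2\Big)^{1/2},
\]
and choose $s_j$ so that $s_jC_{jj}\ge0$.

\emph{Step 2: the second-order expansion.}
Let $J=\Lambda-\Lambda^s$ have diagonal blocks $X_1,X_2$ and upper right block $Z$.
For small $X$, we have $\ell(I+X)=\|X\|_F^2/2+O(\|X\|_F^3)$.
Expanding \eqref{eq:schur} therefore gives $F=A_s(J)+O(\|J\|_F^3)$ for small $\|J\|_F$, with absolute constants, where
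\[
\begin{aligned}
A_s(J)={}&\tfrac12\|X_1\|_F^2+\tfrac12\|X_2\|_F^2
+\|\Omega^{-1/2}(X_1+C_sX_2C_s-ZC_s-C_sZ^\top)\Omega^{-1/2}\|_F^2\\
&+\|\Omega^{-1/2}(X_2+C_sX_1C_s-C_sZ-Z^\top C_s)\Omega^{-1/2}\|_F^2 .
\end{aligned}
\]
Since $E$ has zero diagonal, $\tr(EC)=\tr(EZ)$.

The function $A_s(J)+2\tr(EZ)$ separates over index pairs $i\le j$, and the terms with $i=j$ are minimized at zero.
For $i<j$, write $x=(X_1)_{ij}$, $x'=(X_2)_{ij}$, $z=Z_{ij}$, $z'=Z_{ji}$, and
\[
\xi=x+c_ic_jx'-c_jz-c_iz',\qquad\xi'=x'+c_ic_jx-c_iz-c_jz'.
\]
As $c_i^2\ne c_j^2$, we may use $(x,x',\xi,\xi')$ as coordinates.
The pair contributes
\[
x^2+x'^2+\frac{2(\xi^2+\xi'^2)}{\omega_i\omega_j}+2E_{ij}\frac{(1+c_ic_j)(x+x')-\xi-\xi'}{c_i+c_j}.
\]
Complete the squares and use $(1+c_ic_j)^2=(c_i+c_j)^2+\omega_i\omega_j$.
The minimum is
\[
-E_{ij}^2\Big\{2+\frac{3\omega_i\omega_j}{(c_i+c_j)^2}\Big\}.
\]
The quantity in braces is larger by exactly $\Delta_{ij}$ when $s_i\ne s_j$ than when $s_i=s_j$.
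Hence, for some $b_0\ge0$ that does not depend on $s$,
\begin{equation}\label{eq:second}
\min_J\{A_s(J)+2\tr(EZ)\}=-\epsilon^2\{b_0+\cut(s)\}.
\end{equation}
At the minimizer $J_s$, the coordinates $x,x',\xi,\xi'$ are $O(q\epsilon)$, and so $z,z'$ are $O(q^2\epsilon)$.
Thus $\|J_s\|_F=O(q^3\epsilon)$.

\emph{Step 3: near-minimizers of $\Phi$.}
Let $\phi=-\epsilon^2(b_0+\mu)$, and note that $(q^3\epsilon)^3=\epsilon^2/q$.
If $s$ is a maximum cut, then \eqref{eq:mom}, \eqref{eq:F} and Step 2 give
\begin{equation}\label{eq:ball}
\Phi+D\le\phi+\epsilon^2/4\qquad\text{whenever }\|\Lambda-\Lambda^s-J_s\|_F\le\epsilon^2\text{ and }\|\beta\|\le\epsilon^3.
\end{equation}

Conversely, suppose that $\Phi(\Lambda)\le\phi+\epsilon^2/2$, which is negative.
From $\ell(X)\ge\tr(X)/2-q$ we get $\tr\Lambda\le2F+4q$.
Also $|2\tr(EC)|\le\|E\|\tr\Lambda\le q\epsilon\tr\Lambda$.
So \eqref{eq:F} yields $F=O(q^2\epsilon)$ and $\tr\Lambda=O(q)$.
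Step 1 then provides $s$ with $\|J\|_F=O(q\sqrt F)$.

Since $\|E\|_F\le q\epsilon$, a second use of \eqref{eq:F} gives $F=O(q^2\epsilon\sqrt F+q\epsilon^3)$.
Therefore $\sqrt F=O(q^2\epsilon)$ and $\|J\|_F=O(q^3\epsilon)$.
By \eqref{eq:second},
\[
\Phi\ge-\epsilon^2\{b_0+\cut(s)+O(1/q)\},
\]
and so $\cut(s)=\mu$.
We have shown that
\begin{equation}\label{eq:good}
\Phi\le\phi+\epsilon^2/2\quad\Longrightarrow\quad s_jC_{jj}\ge1/4\text{ for all $j$, for some maximum cut }s.
\end{equation}
Since $(2/N)nq^{-22}=o(\epsilon^2)$, (E3) follows from \eqref{eq:ball} and \eqref{eq:good}.

\emph{Step 4: posterior mass.}
The unnormalized density of $(\beta,\Lambda)$ is $|\Lambda|^{-(d+1)/2}e^{-N(\Phi+D)/2}$.
By \eqref{eq:ball}, its integral is at least
\[
\exp\{-N(\phi+\epsilon^2/4)/2-O(q^2\log q)\}.
\]
Keeping only the group $0$ term of $D$ gives $\int e^{-ND/2}d\beta\le|\Lambda|^{-1/2}$.
Since $S_0\succeq I/2$ and $S_1,S_2\succeq I$, \eqref{eq:Phi} gives
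$\Phi\ge-2\log|\Lambda|+\tr(\Lambda)/2-O(q)$.

Put $t=(d+2)/4$.
On the set where $\Phi>\phi+\epsilon^2/2$, we have $e^{-N\Phi/2}\le e^{-N(\phi+\epsilon^2/2)/2}e^{-t\Phi}$.
Moreover, by the Wishart integral,
\[
\int|\Lambda|^{-(d+2)/2}e^{-t\Phi}d\Lambda\le e^{O(q^2)}\int_{\Lambda\succ0}e^{-\tr\Lambda}d\Lambda=e^{O(q^2\log q)}.
\]
So this set has $Q_w$-probability at most $\exp\{-N\epsilon^2/8+O(q^2\log q)\}=o(1)$.
Now \eqref{eq:good} gives (E2).
\end{proof}

\section{Proof of Theorem~\ref{thm:holes}}\label{app:holes}

It suffices to draw $z\in\mathbb R^h$ from the density proportional to $f$ in \eqref{eq:f}, and then apply \eqref{eq:post}.
We do this by rejection sampling.
Absorb the weights into the rows, and rescale all the data so that $\lambda_0=1$.
Then every $G_j$ and $G_j^+$ dominates $I$, and the predictors and observed responses have total sum of squares $\kappa$.
By Condition~\eqref{R}, $n/4\le\nu_j\le n$.
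Put $K=1+\kappa+h$.

\paragraph{A Lipschitz bound.}
Let $G\succeq I$ be a Gram matrix, and let $v$ be one of the rows that form it.
The derivative of $\log|G|$ with respect to $v_j$ is $2(G^{-1}v)_j$, and
\[
(G^{-1}v)_j^2\le(G^{-1})_{jj}\,v^\top G^{-1}v\le1.
\]
Since $f=\prod_j|G_j|^{(\nu_j-1)/2}|G_j^+|^{-\nu_j/2}$, it follows that
\begin{equation}\label{eq:lip}
|\log f(z)-\log f(z')|\le2ndh\,\|z-z'\|_\infty.
\end{equation}

\paragraph{A tail bound.}
Let $G_j^0$ and $R_j^0$ be computed after deleting the rows that contain holes.
There are at most $h$ such rows, and none of them is complete under $k$.
Put $f^0=\prod_j|G_j^0|^{-1/2}(R_j^0)^{-\nu_j/2}$, with the exponents unchanged.

Restore these rows one at a time, with zeros in the holes.
Suppose that the row being restored observes columns $1,\dots,l$ in the completion.
For $j\le l$, it multiplies $|G_j|$ by $1+t_j$ and $|G_j^+|$ by $1+t_j^+$.
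Here $t_j$ and $t_j^+$ are the quadratic forms of the row in the current $G_j^{-1}$ and $(G_j^+)^{-1}$, so that $0\le t_j\le t_j^+\le\kappa$.

Monotonicity gives $G_{j+1}\preceq G_j^+$, and hence $t_j^+\le t_{j+1}$ for $j<l$.
The factors $(1+t_j^+)/(1+t_j)$ by which the $R_j$ are multiplied are thus at least $1$, and their product telescopes to at most $K$.
Restoring one row therefore divides the product in \eqref{eq:f} by at most $K^{(n+d)/2}\le K^n$.
We conclude that
\begin{equation}\label{eq:f0}
f(0)\ge K^{-hn}f^0.
\end{equation}

Now fix $z$.
Let $Z_j$ be the maximum of $1$ and the absolute values in the holes of columns $1,\dots,j$, with $Z_0=1$.
Suppose that $Z_j>Z_{j-1}$.
Then some hole in column $j$ has a value $\zeta$ with $|\zeta|=Z_j$.
The vector $v$ of regressors in its row satisfies $1+\|v\|^2\le KZ_{j-1}^2$.
Keeping only this row and the originally complete rows in the residual sum of squares gives
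\[
R_j(z)\ge\min_b\{\|b\|^2+(\zeta-b^\top v)^2\}=\frac{\zeta^2}{1+\|v\|^2}\ge\frac{Z_j^2}{KZ_{j-1}^2}.
\]
There are at most $h$ such columns.
For every $j$, we have $R_j^0\le K$, $R_j(z)\ge R_j^0$, and $|G_j(z)|\ge|G_j^0|$.
Hence $\prod_jR_j(z)/R_j^0\ge\|z\|_\infty^2/K^{2h}$.
Using $\nu_j\ge n/4$ and \eqref{eq:f0}, we obtain
\begin{equation}\label{eq:tail}
f(z)\le f(0)\,(\varrho/\|z\|_\infty)^{n/4},\qquad\varrho=K^{5h}.
\end{equation}

\paragraph{The sampler.}
Let $\eta=1/(2ndh)$, and let $M$ be the least multiple of $\eta$ with $M\ge2\varrho^2/\eta$.
Divide $[-M,M]^h$ into cubes of side $\eta$.
On each cube, let $\bar f$ equal $e^{1/2}$ times the value of $f$ at the center.
By \eqref{eq:lip}, $f\le\bar f\le ef$ there.

Outside $[-M,M]^h$, let $\bar f(z)=f(0)(\varrho/\|z\|_\infty)^{2h}$.
This dominates $f$, by \eqref{eq:tail} and $n\ge8h$.
Its integral over that region is
\[
f(0)(2\varrho^2/M)^h\le f(0)\eta^h\le e^{1/2}\int f,
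\]
where the last step applies \eqref{eq:lip} to the cube of side $\eta$ centered at zero.

Rejection sampling from $\bar f$ therefore needs at most $e+e^{1/2}<5$ proposals on average.
A proposal is either uniform on one cube, or has a Pareto value of $\|z\|_\infty$ and is uniform given that value.
There are $(2M/\eta)^h=(n\kappa)^{O(h^2)}$ cubes, and one evaluation of $f$ has cost polynomial in $n$.
This gives the stated bound. \qed

\end{document}
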